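# Multiobjective Min-Norm Directions Cannot Be Fully Accelerated, Even for Two Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiobjective descent methods such as MGDA and MWGraD replace several gradients by their min-norm convex combination. It is natural to seek acceleration by passing this direction to a momentum method. We prove that no algorithm can attain Nesterov's rates in this way, already for two objectives and even with randomization. For convex $L$-smooth objectives with squared level-set radius $R$, the Pareto merit function can remain $\Omega(LR/k^{3/2})$ after $k$ rounds of queries. For strongly convex objectives with condition number $\kappa$, approaching the Pareto set without worsening an objective takes $\Omega(\kappa^{2/3})$ rounds. With both gradients, the known bounds are $O(LR/k^2)$ and $\tilde O(\sqrt\kappa)$. Our lower bounds hold for a stronger oracle, which withholds a gradient only when the other objective's gradient step already decreases it many times faster. For this oracle we give a deterministic method with $\tilde O(\kappa^{2/3})$ queries, so the exponent $2/3$ is exact. The strongly convex lower bound extends to two Kullback–Leibler objectives over probability measures when the queries have bounded support.

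## 1 Introduction

Given smooth convex functions $f_1,\dots,f_K$, multiobjective optimization seeks a Pareto optimal point, usually one that improves every objective over the start. The basic tool is the min-norm direction

$$s(x)=\operatorname*{arg\,min}\big\{\|g\|:\ g\in\operatorname{conv}\{\nabla f_1(x),\dots,\nabla f_K(x)\}\big\}. \tag{1}$$

Gradient steps along $-s$ decrease all objectives and converge at the rate $O(1/k)$.

There are two approaches to acceleration. The first keeps (1) and adds momentum, as in the inertial system of Attouch and Garrigos (2015) and in A-MWGraD (Nguyen et al., 2026). The second lets the weights depend on the momentum or on the previous iterate (Tanabe et al., 2023; Sonntag and Peitz, 2024). Nguyen (2026) carries the second approach over to probability measures and proves accelerated discrete-time rates. That paper observes that A-MWGraD has no such guarantee, and stabilizes it with restarts in its experiments.

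This raises a question about information. Could better momentum, restarts or line searches close the gap, or does (1) discard something that acceleration needs? The case $K=2$ looks especially favourable, since the weights have only one degree of freedom.

We show that the gap cannot be closed. Our main idea is a *gate*. The gradient of one objective contains the information needed for a long step, but only at points well beyond the progress made so far. At those points its min-norm weight is exactly zero. The gradient of the other objective reveals one new direction at a time. **We make the following contributions.**

**Lower bounds for two objectives.** We prove an $\Omega(LR/k^{3/2})$ error bound in the convex case and an $\Omega(\kappa^{2/3})$ round bound in the strongly convex case (Theorems 5.1 and 5.2). They cover randomized algorithms, deterministic algorithms that also see function values, and parallel queries. We impose no span condition and no bound on the queries. To our knowledge, this is the first separation between the min-norm oracle and the full gradient oracle for a fixed number of objectives.

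**An exact exponent.** The lower bounds hold for the near-active oracle of Section 3. For a large enough threshold, its deterministic complexity for two strongly convex objectives is $\tilde\Theta(\kappa^{2/3})$ (Theorem 5.4). The upper bound uses an accelerated method that needs gradients only where they are small.

**Probability measures.** The $\kappa^{2/3}$ lower bound also holds for the Wasserstein min-norm direction of two KL objectives, including the exact entropy term, when queries have bounded support (Corollary 5.3).

## 2 Related work

**Multiobjective first-order methods.** Direction (1) underlies steepest descent and MGDA (Fliege and Svaiter, 2000; Désidéri, 2012) and their use in multi-task learning (Sener and Koltun, 2018). Fliege et al. (2019) give rates without momentum. Tanabe et al. (2023) obtain $O(1/k^2)$ with an anchored subproblem, and Chen et al. (2024) obtain accelerated linear rates. The closest lower bounds are those of Sampaio (2025). They embed single-objective instances, and so do not distinguish (1) from the full list of gradients.

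**Optimization over measures.** MWGraD (Nguyen et al., 2025) applies (1) to Wasserstein gradients. Nguyen et al. (2026) state accelerated rates for its flow with momentum, and Nguyen (2026) proves them in discrete time for the anchored method MWAPG. Our results concern the number of evaluations of the direction, and do not use any property of the flow.

**Oracle complexity.** We use a maximum of shifted linear forms (Nemirovski, 1994), smoothing (Guzmán and Nemirovski, 2015), and random rotations (Woodworth and Srebro, 2016; Carmon et al., 2020a). A norm term makes distant queries uninformative, in the spirit of the wall of Bubeck et al. (2019). The exponent $2/3$ also arises for ball optimization oracles (Carmon et al., 2020b). There the oracle is local by definition, whereas here the locality is created by the min-norm weights. Our upper bound combines proximal points and augmented Lagrangians (Rockafellar, 1976), Nesterov's method (Nesterov, 2004), and a search over the momentum parameter as in Monteiro and Svaiter (2013).

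**Table 1.** Two objectives. The first row and the upper bounds in the last row are known.

| Oracle | Convex: error divided by $LR$ | Strongly convex: queries |
|---|---|---|
| Both gradients | $\Theta(k^{-2})$ | $\tilde\Theta(\kappa^{1/2})$ |
| Near-active, $\rho\ge42$ | $\Omega(k^{-3/2})$ | $\tilde\Theta(\kappa^{2/3})$ |
| Min-norm direction | $\Omega(k^{-3/2})$ and $O(k^{-1})$ | $\Omega(\kappa^{2/3})$ and $\tilde O(\kappa)$ |

## 3 Setting

**Notation.** We take $K=2$ and start at $0\in\mathbb R^d$. Lower bounds for larger $K$ follow by repeating an objective. We write $f_\lambda=(1-\lambda)f_1+\lambda f_2$ and $t_+=\max(t,0)$.

**Merit function.** As in Tanabe et al. (2023) and Nguyen (2026), let

$$u_0(x)=\sup_{x'}\min_i\,[f_i(x)-f_i(x')],\qquad \mathcal S_0=\{x:\ f_i(x)\le f_i(0),\ i=1,2\}.$$

The function $u_0$ vanishes exactly at weakly Pareto optimal points. It satisfies $u_0(x)\le f_\lambda(x)-\inf f_\lambda$ for every $\lambda\in[0,1]$.

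**Assumption 3.1.** Both objectives are convex and $L$-smooth, and one of the following holds.

- **(C)** Every $x\in\mathcal S_0$ satisfies $\|x\|^2\le R$.
- **(SC)** Both objectives are $m$-strongly convex, and $f_i(0)-\min f_i\le\Delta$. We put $\kappa=L/m$.

Under (C), $R$ bounds the Pareto radius used in the upper bounds cited above. Under (SC), we call $x$ an *$\epsilon$-solution* if

$$u_0(x)\le\epsilon\Delta\quad\text{and}\quad f_i(x)\le f_i(0)+\epsilon\Delta\quad(i=1,2).$$

**Oracles.** The direction (1) satisfies $\langle\nabla f_i,s\rangle\ge\|s\|^2$, with equality whenever $f_i$ has positive weight. For $\rho\ge1$, the *near-active oracle* $\mathcal O_\rho$ returns both values $f_i(x)$, and it returns $\nabla f_i(x)$ for every $i$ with

$$\langle\nabla f_i(x),s(x)\rangle\le\rho\|s(x)\|^2.$$

Thus $\nabla f_2(x)$ is withheld exactly when $\langle\nabla f_2,\nabla f_1\rangle>\rho\|\nabla f_1\|^2$, and then $s=\nabla f_1$. The same holds with the indices exchanged. The returned gradients determine $s$ and its weights, so every lower bound for $\mathcal O_\rho$ applies to the min-norm oracle.

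**Algorithms.** A *$(k,q)$-algorithm* makes $k$ adaptive rounds of at most $q$ queries each, and then outputs a point. It is either deterministic and uses the whole reply, or randomized and uses only the returned gradients. Its memory and computation are unrestricted. This includes heavy-ball and Nesterov momentum on $s$, adaptive restarts, and deterministic line searches.

## 4 A hard pair of objectives

Fix $k\ge1$ and $\rho\ge1$, and put

$$n=4k,\qquad b=10\rho+5,\qquad \gamma=b+5,\qquad Y=\gamma n^{3/2},\qquad 0\le m\le\frac1{220\rho Y}.$$

**Lags.** Write $x=(u,y,z)\in\mathbb R^D\times\mathbb R\times\mathbb R$ and $r=(1+\|u\|^2+y^2)^{1/2}$. For orthonormal vectors $e_1,\dots,e_n\in\mathbb R^D$, unknown to the algorithm, define

$$\ell_0=3r-4Y,\qquad \ell_j=\frac y{\sqrt n}-\gamma j-\langle e_j,u\rangle\quad(1\le j\le n).$$

The variable $y$ acts as a pointer, and $\ell_j$ measures how far coordinate $j$ lags behind it. The term $\ell_0$ matters only far from the origin.

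**Objectives.** Let

$$B(\ell)=\max_{w\ge0,\ \sum_jw_j\le1}\Big\{\langle w,\ell\rangle-\tfrac12\|w\|^2\Big\},\qquad \chi(t)=\int_0^t\min(\tau_+,b)\,d\tau,\qquad \omega(t)=\sqrt{1+t^2}.$$

Our instance is

$$
\begin{aligned}
f_1(x)&=B(\ell_0,\dots,\ell_n)-z+\tfrac m2\|x\|^2,\\
f_2(x)&=\sum_{j=0}^n\chi(\ell_j)+\omega(y-Y)+\omega(z)+\rho m\|x\|^2 .
\end{aligned}\tag{2}
$$

The objective $f_2$ drives the pointer towards $Y$ and acts on every lagging coordinate. The objective $f_1$ acts only on the largest lags. The *truncated pair* $f^{[j]}$ is obtained by deleting $\ell_{j+1},\dots,\ell_n$ from (2). It depends only on $e_1,\dots,e_j$.

The first lemma says that one large lag closes the gate.

**Lemma 4.1 (Gate).** *If $\max_j\ell_j(x)\ge b+1$, then*

$$\langle\nabla f_2(x),\nabla f_1(x)\rangle\ge\rho\|\nabla f_1(x)\|^2+\tfrac34 .$$

*The same holds for each truncated pair, with the maximum taken over its own lags.*

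Call $x$ *$j$-blind* if $r\ge3Y$, or if $|\langle e_l,u\rangle|\le1$ for all $l\ge j$. A query at such a point reveals no direction beyond $e_j$.

**Lemma 4.2 (One direction per round).** *Let $x$ be $j$-blind, and let $U$ be the ball of radius $1/4$ around $x$. Then $\nabla f_1=\nabla f_1^{[j]}$ on $U$. Moreover, either $\nabla f_2=\nabla f_2^{[j]}$ throughout $U$, or $\max_{l\le j}\ell_l\ge b+1$ throughout $U$. In particular, $\mathcal O_\rho$ returns the same gradients at $x$ for $f$ and for $f^{[j]}$.*

Finally, $k$ directions are too few to approach the Pareto set.

**Lemma 4.3 (Geometry).**

*(a) Both objectives are $m$-strongly convex and $L_0$-smooth, where $L_0=3b+13$.*

*(b) If $f_2(x)\le f_2(0)+Y$, then $\|x\|\le4Y$.*

*(c) Let $x$ be $(k+1)$-blind. If $m=0$, or if $f_2(x)\le f_2(0)+Y$, then $u_0(x)\ge Y/20$.*

The three lemmas are proved in Appendix A.

## 5 Complexity analysis

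Below, $c_\rho>0$ depends only on $\rho$. Probabilities refer to the algorithm's own randomness. Our first result rules out the rate $O(1/k^2)$.

**Theorem 5.1 (Convex case).** *Let $\rho\ge1$, $L,R>0$ and $k,q\ge1$. In every sufficiently large dimension $d$, for every $(k,q)$-algorithm using $\mathcal O_\rho$, there are two objectives satisfying (C) on which the output $\hat x$ obeys*

$$u_0(\hat x)\ge c_\rho\,\frac{LR}{k^{3/2}}$$

*with probability at least $0.99$. It suffices to have $d$ of order $kq$ for deterministic algorithms, and of order $k^3\log(2kq)$ for randomized ones, with constants depending on $\rho$.*

The same construction rules out $\sqrt\kappa$ in the strongly convex case, even at constant accuracy.

**Theorem 5.2 (Strongly convex case).** *Let $\epsilon_\rho=1/(15000\rho)$, and let $1\le k\le c_\rho\kappa^{2/3}$. In every sufficiently large dimension, for every $(k,q)$-algorithm using $\mathcal O_\rho$, there are two objectives satisfying (SC) on which the output is an $\epsilon_\rho$-solution with probability at most $0.01$.*

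We next consider $G_i(\mu)=\mathrm{KL}(\mu\|\pi_i)$ with $\pi_i\propto e^{-V_i}$ and $\mu_0=\mathcal N(0,I)$. The merit function is defined as before, over measures with finite second moment. A *Wasserstein query of radius $\varrho$* is a density $\mu$ with finite Fisher information, supported in some ball of radius $\varrho$. The reply consists of the min-norm weights of the fields $\nabla V_i+\nabla\log\mu$ in $\mathcal L^2(\mu)$, and the whole combined field on the support of $\mu$.

**Corollary 5.3 (KL objectives).** *There is an absolute constant $c>0$ with the following property. Let $1\le k\le c\kappa^{2/3}$, let $q\ge1$, and let $d$ be sufficiently large. For every $\varrho<\infty$ and every randomized algorithm making $k$ rounds of $q$ Wasserstein queries of radius $\varrho$, there are two $m$-strongly convex, $L$-smooth potentials with $L/m=\kappa$ such that, with probability at least $0.99$, the output $\hat\mu$ satisfies*

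$$G_2(\hat\mu)>G_2(\mu_0)\qquad\text{or}\qquad u_0(\hat\mu)\ge\tfrac1{15000}\max_i\mathrm{KL}(\mu_0\|\pi_i).$$

For comparison, MWAPG-SC uses both potentials, keeps every $G_i$ below its initial value, and achieves $u_0(\mu_k)\le2(1-\kappa^{-1/2})^k\max_i\mathrm{KL}(\mu_0\|\pi_i)$ (Nguyen, 2026).

The last theorem shows that the exponent in Theorem 5.2 cannot be raised for the near-active oracle.

**Theorem 5.4 (Matching upper bound).** *Let $\rho\ge42$ and $0<\epsilon\le1$. Under (SC), a deterministic algorithm that knows $L,m,\Delta$ finds an $\epsilon$-solution with*

$$O\big(\kappa^{2/3}\log^6(2\kappa/\epsilon)\big)$$

*calls to $\mathcal O_\rho$, in any dimension.*

The lower bounds are proved in Appendices B and C, and Theorem 5.4 in Appendix E.

## 6 A matching method

Near the interior of the Pareto curve the two gradients conflict, so the oracle returns both. We therefore need an accelerated method that can work while staying close to stationarity.

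**Lemma 6.1 (Acceleration with small gradients).** *Let $\Psi$ be differentiable and $m$-strongly convex, and let a point with $\|\nabla\Psi\|\le g$ be given. Suppose that:*

*(i) $\nabla\Psi$ is $M$-Lipschitz on $\Omega=\{\Psi\le\min\Psi+500g^2/m\}$;*

*(ii) an oracle either returns $\nabla\Psi(x)$ or refuses, and it refuses only if $\|\nabla\Psi(x)\|>21g$.*

*Put $\kappa=M/m$. For $0<\eta<g$, a deterministic method finds a point with $\|\nabla\Psi\|\le\eta$ in $O\big(\kappa^{2/3}\log^2(2\kappa)\log(2g/\eta)\big)$ calls.*

The method takes proximal steps of size $\kappa^{2/3}/M$ and solves each by Nesterov's method. It shortens the momentum whenever the gradient would become large. The shortened steps are charged to the decrease of $\|\nabla\Psi\|^2$ between proximal points, which telescopes. Appendix D gives the proof.

**Algorithm 1 (Walking along the Pareto curve).**

1. Minimize one objective with Lemma 6.1, switching objectives if a withheld gradient exposes a much smaller one. This reaches an endpoint of the Pareto curve. Stop if it is an $\epsilon$-solution.
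2. Minimize two slightly tilted copies of that objective to enter the interior of the curve.
3. Move along the curve by applying Lemma 6.1 to augmented Lagrangians. Bisect on the weight until the other objective is back at its initial level.

Only step 1 uses $\rho\ge42$.

## 7 Conclusion

A gradient with zero min-norm weight is unnecessary for descent, but can be necessary for acceleration. With two objectives, losing it raises the complexity from $\sqrt\kappa$ to at least $\kappa^{2/3}$. Momentum and restarts applied to the min-norm direction therefore cannot match the anchored methods in the worst case.

Several questions remain. The exponent is exact for the near-active oracle with $\rho\ge42$; for the plain min-norm oracle we only place it between $2/3$ and $1$. We have no matching upper bound in the merely convex case. Our lower bounds do not cover randomized algorithms with exact function values, or Wasserstein queries of unbounded support.

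## Appendix A. The hard pair: proofs of Lemmas 4.1–4.3

The function $B$ is convex, nonnegative and nondecreasing in each coordinate. It vanishes when $\ell\le0$. Its gradient $w=\nabla B(\ell)$ is the projection of $\ell$ onto $\{w\ge0,\ \sum_jw_j\le1\}$, and so is 1-Lipschitz. The optimality conditions give

$$w_j=(\ell_j-\theta)_+,\qquad \theta\Big(1-\sum_jw_j\Big)=0,\qquad \theta\ge\max\big(0,\ \max_j\ell_j-1\big). \tag{3}$$

Hence deleting lags that are at most $\max(0,\max_j\ell_j-1)$ leaves the other weights unchanged. We also use $\chi(t)\ge bt/2$ for $t\ge b$.

Let $a_j=\nabla\ell_j$. Then $a_j=(-e_j,n^{-1/2},0)$ for $j\ge1$, and $a_0=3(u,y,0)/r$. All these vectors have norm at most 3.

**Proof of Lemma 4.1.** We first check that, for indices with $\ell_i,\ell_j>0$,

$$\langle a_i,a_j\rangle\ge\mathbf 1_{i=j},\qquad \langle a_j,x\rangle\ge0. \tag{4}$$

For $i,j\ge1$, we have $\langle a_i,a_j\rangle=\mathbf 1_{i=j}+1/n$ and $\langle a_j,x\rangle=\ell_j+\gamma j>0$. It follows that $\langle a_0,a_j\rangle=3\langle a_j,x\rangle/r>0$. Clearly $\langle a_0,x\rangle\ge0$. Finally, $\ell_0>0$ implies $r>4Y/3$, so $\|a_0\|\ge1$.

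Write $\nabla f_1=g_1+mx$ and $\nabla f_2=g_2+2\rho mx$, where

$$g_1=\sum_jw_ja_j-(0,0,1),\qquad g_2=\sum_j\chi'(\ell_j)a_j+\big(0,\omega'(y-Y),\omega'(z)\big).$$

Suppose $\max_j\ell_j\ge b+1$. By (3), $\theta\ge b$. Thus $\sum_jw_j=1$, and $\chi'(\ell_j)=b$ whenever $w_j>0$. Using (4) and $|\omega'|\le1$, we obtain

$$\langle g_2,g_1\rangle\ge b-4,\qquad \|g_1\|^2\le10,\qquad \langle g_2,x\rangle\ge-\|x\|.$$

Therefore

$$
\begin{aligned}
\langle\nabla f_2-\rho\nabla f_1,\nabla f_1\rangle
&=\langle g_2,g_1\rangle-\rho\|g_1\|^2+m\langle g_2,x\rangle+\rho m^2\|x\|^2\\
&\ge b-4-10\rho-\tfrac14=\tfrac34 .
\end{aligned}
$$

The argument applies unchanged to any subset of the lags. ∎

**Proof of Lemma 4.2.** Suppose first that $r(x)\ge3Y$. For $l\ge1$ we have $\ell_l\le\sqrt2\,r$. Hence on $U$ we have $\ell_0\ge b+1$ and $\ell_0-\ell_l\ge\frac32r-4Y\ge1$. By (3), $\nabla f_1=\nabla f_1^{[j]}$ on $U$.

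Otherwise, for every $l>j$,

$$\ell_l(x)\le\ell_j(x)-\gamma+2=\ell_j(x)-(b+3).$$

On $U$, each of these affine lags differs from its value at $x$ by less than $1/2$. There are two cases.

- If $\ell_j(x)\le b+2$, all deleted lags are negative on $U$. Both gradients then agree with those of $f^{[j]}$.
- If $\ell_j(x)>b+2$, then $\ell_j\ge b+1$ and $\ell_l\le\ell_j-1$ on $U$ for all $l>j$. By (3), $\nabla f_1=\nabla f_1^{[j]}$ on $U$.

Whenever a retained lag is at least $b+1$, Lemma 4.1 shows that the second gradient is withheld for both pairs. This gives the last assertion. ∎

**Proof of Lemma 4.3.** (a) The lags are convex, and $B$ and $\chi$ are convex and nondecreasing. So the objectives without their quadratic terms are convex.

The Jacobian of $x\mapsto\ell$ has squared operator norm at most $9+2=11$. Its only nonconstant row is $a_0$, which is 3-Lipschitz and has a coefficient of at most $b$ in either gradient. The lag terms are therefore $(11+3b)$-smooth. The $\omega$ terms add at most 1, and so do the quadratic terms.

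(b) We have $f_2(0)=\omega(Y)+1\le Y+2$, so $f_2(x)\le3Y$. Every term of $f_2$ is nonnegative. Thus $|z|\le3Y$ and $\chi(\ell_0)\le3Y$. The latter gives $\ell_0\le Y$, that is, $r\le5Y/3$. Hence $\|x\|\le4Y$.

(c) We claim that

$$\sum_j\chi(\ell_j)+\omega(y-Y)\ge Y/4. \tag{5}$$

This is immediate if $r\ge3Y$ or $y\le3Y/4$. Otherwise $y/\sqrt n>3\gamma k$, and for $k<j\le2k$ we have $\ell_j\ge\gamma k-1\ge\max(b,\gamma k/2)$. These $k$ lags contribute at least $b\gamma k^2/4\ge2\gamma k^{3/2}=Y/4$.

Compare $x$ with

$$x'=\Big(\sum_{j=1}^n\gamma(n-j)e_j,\ \ Y,\ \ z+\frac Y{10}\Big).$$

Its first component has squared norm at most $Y^2/3$, and all its lags are nonpositive. Ignoring the quadratic terms, passing from $x$ to $x'$ decreases $f_1$ by at least $Y/10$. By (5), it decreases $f_2$ by at least $Y/4-1-Y/10\ge Y/10$. This settles the case $m=0$.

In the other case $|z|\le3Y$, so $\|x'\|^2\le11Y^2$. The quadratic terms then cost at most $11\rho mY^2\le Y/20$. ∎

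## Appendix B. Proofs of Theorems 5.1 and 5.2

We first show that the $e_j$ can be chosen so that the output is $(k+1)$-blind. Treat the output as a query in round $k+1$.

**Step 1 (deterministic algorithms).** Let $D\ge kq+n+1$. After the queries of round $j\le k$ are made, choose $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to the $u$-components of all queries so far. Return the gradients that $\mathcal O_\rho$ returns for $f^{[j]}$. Return the values of (2) computed with $\langle e_l,u\rangle=0$ for all $l\ge j$.

After the output, choose the remaining orthonormal vectors orthogonal to all queries. Every query in round $j$ is then $j$-blind. The returned values are correct by construction, and the gradients are correct by Lemma 4.2.

**Step 2 (randomized algorithms).** Fix the random seed, and draw a uniformly random orthonormal family $e_1,\dots,e_n$. Consider the simulated run in which round $j$ is answered using $f^{[j]}$. Its queries in round $j$ depend only on $e_1,\dots,e_{j-1}$.

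Given these vectors, each $e_l$ with $l\ge j$ is uniform on the unit sphere of their orthogonal complement. For a query with $r<3Y$, the spherical cap bound gives

$$\Pr\big(|\langle e_l,u\rangle|>1\big)\le2\exp\Big(-\frac{D-n}{18Y^2}\Big).$$

Take $D\ge n+18Y^2\log\big(200n(kq+1)\big)$. By a union bound, with probability at least $0.99$ all queries in round $j$ are $j$-blind, for every $j\le k+1$. On this event, Lemma 4.2 and induction show that the simulated and true runs coincide. Averaging over the seed gives a fixed family for which the output is $(k+1)$-blind with probability at least $0.99$.

**Step 3 (convex case).** Take $m=0$. By Lemma 4.3, (C) holds with $L=L_0$ and $R=16Y^2$, and

$$u_0(\hat x)\ge\frac Y{20}=\frac{LR}{2560\,L_0\gamma\,k^{3/2}}.$$

Rescaling the variable and both objectives gives any prescribed $L$ and $R$. It does not affect which gradients are withheld. This proves Theorem 5.1.

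**Step 4 (strongly convex case).** Build the instance with the largest $k$ for which $220\rho L_0Y\le\kappa$. This $k$ is of order $\kappa^{2/3}$. Put $m=L_0/\kappa$ and $\Delta=1/m$. Then

$$f_1(0)-\min f_1\le\frac1{2m},\qquad f_2(0)-\min f_2\le Y\le\Delta,$$

so (SC) holds. Maximality of $k$ gives $Y\ge\Delta/(700\rho)$, and hence $\epsilon_\rho\Delta<Y/20$. By Lemma 4.3(c), no $(k+1)$-blind point is an $\epsilon_\rho$-solution. Rescaling proves Theorem 5.2. ∎

## Appendix C. Proof of Corollary 5.3

Take the instance of Step 4 with $\rho=1$, and set $V_i(x)=\beta^2f_i(x/\beta)$. The constants $m$ and $L$ are unchanged. Choose $\beta\ge4\varrho$ large in terms of $d,m,L$.

**Replies.** Consider a query $\mu$ in round $j$, and suppose that the centre of its ball, divided by $\beta$, is $j$-blind. After rescaling, its support lies in the ball $U$ of Lemma 4.2.

In the first alternative of that lemma, both fields agree with those of the truncated instance. In the second, Lemma 4.1 and integration by parts give

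$$\int\langle\nabla V_2-\nabla V_1,\ \nabla V_1+\nabla\log\mu\rangle\,d\mu\ \ge\ \tfrac34\beta^2-Ld\ >\ 0.$$

The same holds for the truncated instance. So both instances put weight one on the first field, which they share. In either alternative the replies agree.

Step 2 of Appendix B now applies to the centres of the queries. Let $\beta\hat x$ be the mean of the output. For a suitable instance, $\hat x$ is $(k+1)$-blind with probability at least $0.99$.

**Output.** Let $J_i(\mu)=\int V_i\,d\mu+\int\mu\log\mu$, which differs from $G_i$ by a constant. There is $C=C(d,m,L)$ such that, for every $\mu$ with mean $\beta x$,

$$J_i(\mu)\ge\beta^2f_i(x)-C,\qquad J_i\big(\mathcal N(\beta x,I)\big)\le\beta^2f_i(x)+C.$$

The first bound follows from strong convexity and $\mathrm{KL}(\mu\|\mathcal N(\beta x,I/m))\ge0$. The second follows from smoothness.

Suppose $G_2(\hat\mu)\le G_2(\mu_0)$. For large $\beta$ this gives $f_2(\hat x)\le f_2(0)+Y$. By Lemma 4.3(c) and the two bounds above,

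$$u_0(\hat\mu)\ge\frac{\beta^2Y}{20}-2C,\qquad \max_i\mathrm{KL}(\mu_0\|\pi_i)\le\beta^2\Delta+2C.$$

Since $Y/20\ge\Delta/14000$, the claim follows for large $\beta$. ∎

## Appendix D. Proof of Lemma 6.1

Scale so that $M=1$ and $m=1/\kappa$. It suffices to reach gradient norm $g/2$ in $O(\kappa^{2/3}\log^2(2\kappa))$ calls, because the hypotheses remain true when $g$ is halved.

If $\|\nabla\Psi(y)\|\le21g$, then $\Psi(y)-\min\Psi\le221\kappa g^2$. Moving a distance of at most $8g$ within $\Omega$ adds at most $200g^2$. Hence the ball of radius $8g$ around $y$ lies in the interior of $\Omega$. This justifies each use of smoothness below.

**Step 1 (one proximal problem).** Put $\alpha=\kappa^{-2/3}$. Let $c$ be a centre, and suppose that $v=\nabla\Psi(c)$ satisfies $\|v\|\le2g$. Define

$$\phi=\Psi+\tfrac\alpha2\|\cdot-c\|^2,\qquad p=\operatorname*{arg\,min}\phi,\qquad v^+=\nabla\Psi(p),\qquad w=c-v/\alpha.$$

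Then $p=c-v^+/\alpha$, and strong convexity gives $\langle v-v^+,v^+\rangle\ge\kappa^{-1/3}\|v^+\|^2$. Consequently

$$\|v^+\|\le\frac{\|v\|}{1+\kappa^{-1/3}},\qquad \|v-v^+\|\le\|v\|. \tag{6}$$

Let $F(x)=\Psi(x)-\Psi(c)-\langle v,x-c\rangle\ge0$. By convexity, $F(p)\le\langle v-v^+,v^+\rangle/\alpha$. Therefore

$$E:=F(p)+\tfrac\alpha2\|w-p\|^2\le\frac{\|v\|^2-\|v^+\|^2}{2\alpha}. \tag{7}$$

**Step 2 (the inner iteration).** Start from $x=c$ and $z=w$, and put $\bar\tau=\sqrt{\alpha/8}$. For a parameter $\tau\in[0,\bar\tau]$, set

$$y=\frac{x+\tau z}{1+\tau},\qquad G=\nabla\phi(y),\qquad x^+=y-\tfrac12G,\qquad z^+=(1-\tau)z+\tau\Big(y-\frac G\alpha\Big).$$

If $\tau=\bar\tau$ gives $\|G\|\le16g$, take this *full* step. Otherwise take a *short* step, with $\tau$ chosen so that $15g\le\|G\|\le16g$.

A gradient step of size $1/2$ on a convex 2-smooth function does not increase the gradient norm. So $\|\nabla\phi(x)\|\le16g$ at every iterate, and a suitable $\tau$ exists by continuity.

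**Step 3 (convergence).** Let $P=\phi(x)-\phi(p)+\frac\alpha2\|z-p\|^2$. Since $\tau(z-y)=y-x$,

$$
\begin{aligned}
\tfrac\alpha2\|z^+-p\|^2\le{}&(1-\tau)\tfrac\alpha2\|z-p\|^2+\tau\tfrac\alpha2\|y-p\|^2\\
&-\langle G,(1-\tau)(y-x)+\tau(y-p)\rangle+\tfrac{\tau^2}{2\alpha}\|G\|^2.
\end{aligned}
$$

Add $\phi(x^+)\le\phi(y)-\frac14\|G\|^2$ and use the $\alpha$-strong convexity of $\phi$. This gives $P^+\le(1-\tau)P$.

Initially $P\le\|v\|^2/\alpha$, by strong convexity and (6). So $x$ and $z$ stay within $\sqrt2\|v\|/\alpha$ of $p$. Every $y$ on the segment between them satisfies

$$\alpha\|y-c\|\le5g,\qquad \alpha\|y-w\|\le5g. \tag{8}$$

In particular, a refusal at $y$ certifies $\|\nabla\phi(y)\|>16g$. A short step is thus found by bisecting the segment until its two ends are within $g/2$. This takes $O(\log(2\kappa))$ calls.

Stop once the parameters $\tau$ sum to at least $\Lambda=4\log(20\kappa)$. Then $\|x-p\|\le g/(100\kappa)$, and we take $x$ as the next centre. There are at most $1+\Lambda/\bar\tau$ full steps.

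**Step 4 (counting short steps).** We use a second potential, $Q=F(x)+\frac\alpha2\|z-p\|^2$. It is nonnegative and initially at most $E$.

Put $N=\nabla F(y)$ and $\xi=\alpha(y-w)$. Then $G=N+\xi$, and $\|\xi\|\le5g$ by (8). Smoothness gives

$$F(x^+)\le F(y)-\tfrac12\langle N,G\rangle+\tfrac18\|G\|^2\le F(y)-\tfrac14\|N\|^2+\tfrac14\|\xi\|^2. \tag{9}$$

Also $z^+=(1-\tau)z+\tau w-\tau N/\alpha$. Expanding the square,

$$
\begin{aligned}
\tfrac\alpha2\|z^+-p\|^2={}&(1-\tau)\tfrac\alpha2\|z-p\|^2+\tau\tfrac\alpha2\|w-p\|^2-\tau\langle N,z-p\rangle\\
&-\tau(1-\tau)\tfrac\alpha2\|z-w\|^2+\tau^2\langle N,z-w\rangle+\tfrac{\tau^2}{2\alpha}\|N\|^2 .
\end{aligned}
$$

By Young's inequality and $\tau\le1/2$, the second line is at most $\tau^2\|N\|^2/\alpha\le\|N\|^2/8$. By convexity and $F\ge0$,

$$\tau\langle N,z-p\rangle=\langle N,y-x\rangle+\tau\langle N,y-p\rangle\ge F(y)-F(x)-\tau F(p).$$

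Combining these estimates with (9) yields

$$Q^+\le Q+\tau E-\tfrac18\|N\|^2+\tfrac{25}4g^2.$$

A short step has $\|N\|\ge10g$, so its last two terms sum to at most $-\frac{25}4g^2$. Summing over all steps,

$$\#\text{short}\le\#\text{full}+\frac{(\Lambda+2)E}{6g^2}. \tag{10}$$

**Step 5 (the outer iteration).** Perform $\lceil2\kappa^{1/3}\rceil$ proximal steps. Each new centre has a gradient within $g/(100\kappa)$ of the corresponding $v^+$. By (6), all centres satisfy $\|v\|\le2g$, and the last has gradient norm at most $g/4+3g/100<g/2$.

The numerators in (7) telescope up to these errors, and their sum is at most $2g^2$. Thus $\sum E\le g^2/\alpha$. By (10), the total number of inner steps is

$$O\Big(\Lambda\big(\kappa^{1/3}\alpha^{-1/2}+\alpha^{-1}\big)\Big)=O\big(\kappa^{2/3}\log(2\kappa)\big).$$

Each costs $O(\log(2\kappa))$ calls. ∎

## Appendix E. Proof of Theorem 5.4

Normalize so that $L=\Delta=1$, $m=1/\kappa$ and $f_i(0)=0$. Put

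$$h=f_2-f_1,\qquad x_\lambda=\operatorname*{arg\,min}f_\lambda,\qquad \zeta=\frac\epsilon{C_0\kappa},$$

where $C_0$ is a sufficiently large absolute constant. Call $(x,\lambda)$ *accurate* if $\|\nabla f_\lambda(x)\|\le\zeta^{11}$.

We record some crude bounds. Since $\|\nabla f_i(0)\|\le\sqrt2$, every point with $\|\nabla f_\lambda(x)\|\le1$ lies in the ball $\|x\|\le3\kappa$. On that ball, $\|\nabla f_i\|\le5\kappa$. Hence $\lambda\mapsto x_\lambda$ is $10\kappa^2$-Lipschitz, and $\lambda\mapsto f_2(x_\lambda)$ is $50\kappa^3$-Lipschitz.

### E.1 Reaching an endpoint

At the origin, at least one gradient is returned. Suppose we have a point with $\|\nabla f_i\|\le g$. Run Lemma 6.1 on $f_i$ with $\eta=g/2$.

If $\nabla f_i(y)$ is withheld, the other gradient is returned, and $\|\nabla f_i(y)\|>\rho\|\nabla f_j(y)\|$. If $\|\nabla f_j(y)\|\le g/2$, stop this run and continue from $y$ with objective $j$. Otherwise $\|\nabla f_i(y)\|>21g$, so the refusal is allowed by the lemma. Either way, $g$ is halved.

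After $O(\log(1/\zeta))$ repetitions and a relabelling, we have $\hat x$ with $\|\nabla f_1(\hat x)\|\le\zeta^{12}$. If $f_2(\hat x)\le\epsilon$, then $\hat x$ is an $\epsilon$-solution.

Assume from now on that $f_2(\hat x)>\epsilon$. Since $\min f_2\le0$, the minimizers of $f_1$ and $f_2$ are at least $\sqrt\epsilon$ apart. By strong convexity,

$$\|\nabla f_1(x)\|+\|\nabla f_2(x)\|\ge\sqrt\epsilon/\kappa\ge3\zeta\qquad\text{for all }x. \tag{11}$$

In particular, $\|\nabla h(x)\|\ge\zeta$ at every accurate pair.

### E.2 Entering the curve

Let $\|a\|\le10\kappa$. Lemma 6.1 applies to $f_1+\zeta^7\langle a,\cdot\rangle$, starting from $\hat x$ with $g=\zeta^6$. Indeed, by (11), a withheld $\nabla f_1$ has norm at least $\zeta$. With $\eta=\zeta^{12}$, the result lies within $\zeta^5$ of $\hat x$.

First take $a=\hat x$, and call the result $y$. Convexity gives $\langle\nabla f_2(\hat x),\hat x\rangle\ge f_2(\hat x)>\epsilon$. Hence

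$$\langle\nabla f_2(y),\nabla f_1(y)\rangle\le-\zeta^7(\epsilon-3\kappa\zeta^5)+5\kappa\zeta^{12}<0.$$

So both gradients are returned at $y$.

Now take $a=\nabla h(y)$, and call the result $x$. For $\lambda=\zeta^7$,

$$\|\nabla f_\lambda(x)\|\le\zeta^{12}+\zeta^7\|\nabla h(x)-\nabla h(y)\|\le5\zeta^{12}.$$

Thus $(x,\zeta^7)$ is accurate, and $f_2(x)>\epsilon/2$.

### E.3 Moving along the curve

**Lemma E.1.** *Assume (11). Given an accurate pair with weight $\lambda$, and $\zeta^7\le\delta\le\min(\lambda,1-\lambda)$, one can find an accurate pair with weight in $[\lambda+\delta/8,\lambda+\delta/2]$ using $O(\kappa^{2/3}\log^5(1/\zeta))$ calls.*

*Proof.* Let $T=f_{\lambda+\delta}$. We proceed in stages. Each starts from an accurate pair $(\bar x,\bar\lambda)$ with $|\bar\lambda-\lambda|\le\delta/8$. Put $\Gamma=T(\bar x)-\min T$. We have $\|\nabla T(\bar x)\|\ge\frac78\delta\zeta-\zeta^{11}$, so

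$$\delta^2\zeta^2/8\le\Gamma\le\zeta^{-2}. \tag{12}$$

*Step 1 (a lifted function).* For $E\in[\delta^2\zeta^3,\zeta^{-2}]$, let $\sigma=\sqrt{mE}$, so that $\sigma\ge\zeta^9$. Let $\Xi(t)=\max_{|a|\le1/4}(at-a^2/2)$. On $\mathbb R^d\times\mathbb R$, define

$$\Psi(x,\theta)=\big[f_{\bar\lambda}(x)-f_{\bar\lambda}(\bar x)\big]+E\,\Xi(t)+\big[\tfrac m2\theta^2-\sigma\theta\big],\qquad t=\frac{\delta(h(x)-h(\bar x))+\sigma\theta}E.$$

This is a maximum of $m$-strongly convex functions, so it is $m$-strongly convex. With $a=\Xi'(t)$ and $w=\bar\lambda+a\delta$,

$$\nabla\Psi=\big(\nabla f_w(x),\ m\theta-(1-a)\sigma\big),\qquad |w-\lambda|\le\tfrac38\delta. \tag{13}$$

We can evaluate (13) whenever both gradients are returned. Every other reply is treated as a refusal. At $(\bar x,0)$ we have $\Psi=0$ and $\|\nabla\Psi\|\le g:=2\sigma$.

*Step 2 (the right scale).* We show that Lemma 6.1 applies when $\Gamma/(2C_2)\le E\le\Gamma/C_2$, for a large absolute constant $C_2$.

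On $\Omega$ we have $\Psi\le2000E$. The two brackets in $\Psi$ are each at least $-E/2$, and $\Xi(t)\ge\max(0,|t|/4-1/32)$. Hence, for an absolute constant $C_1$,

$$|f_{\bar\lambda}(x)-f_{\bar\lambda}(\bar x)|+|\sigma\theta|+\delta|h(x)-h(\bar x)|\le C_1E\qquad\text{on }\Omega.$$

For $C_2$ large, this gives $\Gamma/2\le T(x)-\min T\le2\Gamma$ and $\|\nabla f_{\bar\lambda}(x)\|\le\sqrt\Gamma$. Therefore, on $\Omega$,

$$\sqrt{m\Gamma}\le\|\nabla T(x)\|\le2\sqrt\Gamma,\qquad \delta\|\nabla h(x)\|\le4\sqrt\Gamma. \tag{14}$$

By (13) and (14), $\nabla\Psi$ is Lipschitz on $\Omega$ with constant $1+(16\Gamma+\sigma^2)/E\le2+32C_2$. This is hypothesis (i).

For (ii), suppose a gradient is withheld at a point with $\|\nabla\Psi\|\le21g$. This point lies in $\Omega$, and $\langle\nabla f_1,\nabla f_2\rangle\ge0$ there. Each coefficient of $T$ is at most four times the corresponding coefficient of $f_w$. So

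$$\|\nabla T(x)\|\le4\|\nabla f_w(x)\|\le168\sigma.$$

This contradicts (14) when $C_2>168^2$.

*Step 3 (progress).* Since $\Gamma$ is unknown, try every power of two $E$ in its allowed range. For each, run Lemma 6.1 with $M=2+32C_2$ and $\eta=\zeta^{11}$, and cut the run off at the query budget of that lemma. Keep the largest $E$ for which the run ends at a point with verified $\|\nabla\Psi\|\le\zeta^{11}$. By (12) and Step 2, this $E$ is at least $\Gamma/(2C_2)$. By (13), the resulting pair $(x,w)$ is accurate.

If $w\ge\lambda+\delta/8$, we are done. Otherwise $a<1/4$, so $t\le a$. The second coordinate of (13) gives $\sigma\theta\ge(0.9-a)E$. Hence

$$\delta(h(x)-h(\bar x))\le(2a-0.9)E\le-0.4E. \tag{15}$$

Both pairs are accurate and $\zeta^{11}\le\zeta^2\sigma$. So

$$f_w(x)\le f_w(\bar x)+\tfrac12\zeta^4E,\qquad f_{\bar\lambda}(\bar x)\le f_{\bar\lambda}(x)+\tfrac12\zeta^4E. \tag{16}$$

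Now $T=f_w+(\lambda+\delta-w)h$, and $\lambda+\delta-w\ge5\delta/8$. By (15) and (16),

$$T(x)\le T(\bar x)-E/5.$$

Start the next stage from $(x,w)$. The gap $\Gamma$ has decreased by a fixed fraction, so (12) allows only $O(\log(1/\zeta))$ stages.

It remains to check that the weight stays above $\lambda-\delta/8$. Adding the inequalities in (16) and using (15) gives $a\ge-3\zeta^4$. The total decrease of the weight is thus $O(\delta\zeta^4\log(1/\zeta))$, which is less than $\delta/8$.

There are $O(\log^2(1/\zeta))$ runs in all, each using $O(\kappa^{2/3}\log^3(1/\zeta))$ calls. ∎

### E.4 Bisection on the weight

Maintain an accurate pair $(x,\lambda)$ with $\lambda\ge\zeta^7$ and $f_2(x)>\epsilon/2$. Also maintain a weight $\lambda^+>\lambda$ with $f_2(x_{\lambda^+})\le5\epsilon/8$. Start from the pair of Section E.2 and $\lambda^+=1$.

Every accurate pair satisfies $|f_2(x)-f_2(x_\lambda)|\le\epsilon/8$. So, as long as $f_2(x)>\epsilon$, the Lipschitz bound gives

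$$\lambda^+-\lambda\ge\frac\epsilon{200\kappa^3}\ge\zeta^3.$$

Apply Lemma E.1 with $\delta=\min(\lambda,\lambda^+-\lambda)$, obtaining $(x',\lambda')$. If $f_2(x')>\epsilon/2$, replace $(x,\lambda)$ by this pair. Otherwise set $\lambda^+=\lambda'$.

Each iteration either multiplies $\lambda$ by at least $9/8$, or multiplies $\lambda^+-\lambda$ by at most $7/8$. After $O(\log(1/\zeta))$ iterations we therefore have $\epsilon/2<f_2(x)\le\epsilon$.

Accuracy gives

$$u_0(x)\le f_\lambda(x)-\min f_\lambda\le\kappa\zeta^{22}\le\epsilon.$$

Since $\min f_\lambda\le0$, it also gives

$$(1-\lambda)f_1(x)\le\kappa\zeta^{22}-\lambda\epsilon/2<0.$$

Thus $x$ is an $\epsilon$-solution. The total number of calls is $O(\kappa^{2/3}\log^6(1/\zeta))$. ∎
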